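# Sampling by Odds: Optimal Patterns for Monte Carlo Non-Local Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo non-local means (MCNLM) approximates a weighted average by computing a random subset of the weights. Its sampling pattern is built from upper bounds $b_j$ on the weights by minimizing a tail bound, which leads to water-filling. We ask instead how often *any* algorithm, however adaptive, must compute each weight. We show that an unbiased algorithm as accurate as $k$ exact samples must compute the $j$th weight with odds at least $kb_j/W_{-j}$, where $W_{-j}$ is the sum of the other weights. We then construct a single algorithm that attains the corresponding probabilities within a factor $1+(3+\log(k+1))/k$, for every patch of every input. It is exactly unbiased, returns a convex combination of pixels, and needs no knowledge of the total weight. Finally, we allow bias and find the asymptotically minimax pattern for bounded intensities. Water-filling can need twice as many samples as this pattern.

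## I. Introduction

### A. Background and Motivation

Non-local means (NLM) [1] denoises a pixel by comparing the patch $\boldsymbol y$ around it with reference patches $\boldsymbol x_1,\dots,\boldsymbol x_n$. If $x_j$ is the center pixel of $\boldsymbol x_j$, the filtered value is

$$z=\frac1W\sum_{j=1}^n w_jx_j,\qquad W=\sum_{j=1}^n w_j, \tag{1}$$

where typically $w_j=\exp\{-\|\boldsymbol y-\boldsymbol x_j\|^2/(2\sigma^2)\}$. External databases may hold $10^{10}$ patches [2], so computing every weight is impractical.

Chan, Zickler and Lu [3] proposed to select patch $j$ with probability $p_j$, independently, and to return

$$\frac{\sum_j I_jw_jx_j/p_j}{\sum_j I_jw_j/p_j}, \tag{2}$$

where $I_j$ indicates selection. This is MCNLM. Cheap bounds $w_j\le b_j$ are available from pixel positions or from one-dimensional projections of the patches. Inserting these bounds in a Bernstein inequality and minimizing gives the water-filling pattern

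$$p_j=\min(\tau b_j,1). \tag{3}$$

(The formula in [3, Thm. 2] also contains a floor, which never changes its value.)

This optimizes one error bound for one estimator. It does not tell us which weights have to be computed. Another algorithm could choose each patch in the light of the weights already seen, decide when to stop, and combine its observations in any way. Each such algorithm has a sampling pattern, namely the vector of probabilities with which it computes the weights. Is there a smallest pattern for a given accuracy, and is it water-filling?

### B. Related Work

The closest results fall into three groups.

*1. Proportional sampling.* Pattern (3) also underlies priority sampling [4], which has recently been applied to softmax attention, another average of the form (1). The lower bounds there [5], [6] concern the total number of items read and do not determine its leading constant. Aronow and Lopatto [7] show that water-filling with a difference estimator is minimax among unbiased strategies for a population total with bounded terms. Earlier minimax results for surveys are in [8], [9]. Our problem differs in that the normalizing sum $W$ is unknown and may be far below $\sum_jb_j$.

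*2. Exact sampling.* An index with law $(w_j/W)_j$ can be drawn by an exponential race in which weights are evaluated only when their bounds require it, as in A* sampling [10]. Zhang [11] recently found the optimal pattern for this task. Write $W_{-j}=W-w_j$. Any algorithm that returns and reads $k$ independent exact samples must read item $j$ with probability at least

$$1-(1+b_j/W_{-j})^{-k}, \tag{4}$$

and cached rejection sampling attains (4). This is the result closest to ours. Averaging $k$ exact samples is only one way to estimate $z$, and we show that it is not the cheapest.

*3. Unbiased ratios.* Midzuno [12] removes the bias of a ratio estimator by planting one size-biased draw. Couplings remove the bias of self-normalized importance sampling without asymptotic loss of efficiency [13]. These methods do not optimize the sampling pattern.

### C. Contributions

Our results center on the *odds pattern*

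$$p_j^*=\frac{kb_j}{kb_j+W_{-j}}, \tag{5}$$

in which the odds $p_j^*/(1-p_j^*)$ equal $kb_j/W_{-j}$. Its algebraic form is familiar from Pareto sampling [14] and, for equal weights, from the finite population correction. What we prove is its optimality.

*1. A smallest pattern on every input.* No unbiased algorithm with the variance of $k$ exact samples goes below (5) in any coordinate on any input (Theorem 2). One algorithm stays within a factor $1+O(\log k/k)$ of (5) in all coordinates on all inputs (Theorem 1). The same holds at every stage of a gradual distance computation (Proposition 2).

*2. The minimax pattern.* For intensities in $[0,1]$ and a given lower bound on $W$, we find the least worst-case number of samples, with its leading constant, over all adaptive and possibly biased algorithms (Theorem 3). The optimal pattern is water-filling when the bounds $b_j$ are exact, and has the odds form when they are loose.

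The savings reach a factor $2$ over (3) and about $1.3$ over (4). Our lower bounds show that no larger savings are possible.

Section II presents the algorithm and Section III analyzes it. Section IV establishes optimality, Section V compares the patterns, and Section VI concludes. Longer proofs are in the Appendix.

## II. Adaptive Monte Carlo Non-Local Means

**Notation:** We fix one noisy pixel, bounds $b_1,\dots,b_n>0$ and a real number $k\ge1$. An *instance* consists of weights $0\le w_j\le b_j$ with $W>0$ and real values $x_j$. Its weighted variance is

$$s^2=\frac1W\sum_jw_j(x_j-z)^2 .$$

Logarithms are natural unless a base is shown, and $a\wedge b=\min(a,b)$.

### A. The Sampling Model

An algorithm knows the bounds. It may *probe* patch $j$, which reveals $w_j$ and $x_j$. It may randomize and adapt freely, and it returns a number $Z$. We write $P_j$ for the probability that it probes $j$, so its expected cost is $\sum_jP_j$. Only probes are counted. As in the analysis of [3], no relation between weights and values is assumed.

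An algorithm is *$k$-accurate* if, on every instance,

$$\mathbb E[Z]=z\qquad\text{and}\qquad\operatorname{Var}[Z]\le s^2/k. \tag{6}$$

Suppose an algorithm returns $\sum_ja_jx_j$, with coefficients that sum to one and are chosen without looking at the values. By affine invariance, it is then $k$-accurate as soon as (6) holds for values in $[0,1]$.

### B. The Sampling Process

Our algorithm distributes one unit of mass among the patches in an artificial continuous time $t$. Let $a_j(t)$ be the mass held by patch $j$, and let $r(t)=1-\sum_ja_j(t)$ be the remainder. We arrange that each patch gains mass at *expected* rate $w_j$, whether or not its weight is known. The expected final shares are then $w_j/W$.

A probed patch simply gains mass at rate $w_j$. An unprobed patch is probed at some rate $h_j(t)$, and at that moment receives a lump $w_j/h_j(t)$. Put $\kappa=k+1$ and define

$$H(t)=\int_0^t\frac{du}{r(u)},\qquad \Gamma(b,t)=\log(1+\kappa bt)+bH(t).$$

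We take $h_j$ to be the left time derivative of $\Gamma(b_j,t)$:

$$h_j(t)=\frac{\kappa b_j}{1+\kappa b_jt}+\frac{b_j}{r(t-)}. \tag{7}$$

The first term alone would make the odds of a probe by time $t$ equal to $\kappa b_jt$. The mass runs out near $t=1/W$, and this produces (5) without knowledge of $W$. The second term keeps every lump below the remainder. It also controls the variance due to patches that carry much of $W$. Since it diverges as $r\to0$, we give the last of the mass to one exact sample, drawn by the race of [10].

### C. The Algorithm

**Algorithm 1** (Adaptive MCNLM).

1. Draw independent unit exponential variables $E_j,E_j'$ for $1\le j\le n$. Set $t=0$ and all $a_j=0$.
2. *Phase 1.* Increase $t$ until the first time $T$ at which $r(T)\le1/\kappa$. When $\Gamma(b_j,t)$ reaches $E_j$, probe $j$ and set $a_j=w_j/h_j(t)$. From then on, increase $a_j$ at rate $w_j$.
3. *Phase 2.* Give patch $j$ the key $E_j'/w_j$ if it has been probed, and $E_j'/b_j$ otherwise. While the smallest key belongs to an unprobed patch, probe that patch and update its key.
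4. Let $J$ be the patch with the smallest key, and add $r(T)$ to $a_J$.
5. Output $Z=\sum_ja_jx_j$.

Between probes, $r$ is linear and $H$ is elementary, so Phase 1 can be run from one probe to the next.

## III. Performance Analysis

### A. Accuracy and Sampling Probabilities

**Theorem 1.** *Algorithm 1 is $k$-accurate, and its output is a convex combination of probed values. On every instance and for every $j$,*

$$P_j\le(1+\varepsilon_k)\,p_j^*,\qquad \varepsilon_k=\frac{3+\log(k+1)}{k}. \tag{8}$$

*Proof:* See Appendix A. ∎

*Remark 1.* The factor in (8) does not depend on $n$, on the bounds or on the weights. For example, $\varepsilon_{100}<0.077$ and $\varepsilon_{1000}<0.01$. The error bounds of [3] deteriorate when few patches resemble $\boldsymbol y$. Here the accuracy is fixed in advance, and the cost adjusts to the pixel.

### B. Denoising Error

In [3, Remark 3], the errors of sampled and full NLM against the clean image are related only through simulations. Unbiasedness gives such a relation directly.

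**Proposition 1.** *Let the instance and the clean pixel $z^*$ be random, with bounded intensities, and independent of the randomness of Algorithm 1. Then*

$$\mathbb E(Z-z^*)^2\le\mathbb E(z-z^*)^2+\mathbb E[s^2]/k .$$

*Suppose further that the clean patch is drawn uniformly from the reference set, that the noise is $\mathcal N(0,\sigma^2\boldsymbol I)$, and that the weights are those given below (1). Then*

$$\mathbb E(Z-z^*)^2\le(1+1/k)\,\mathbb E(z-z^*)^2 .$$

*Proof:* Condition on the instance and on $z^*$, and apply (6). Under the further assumptions, $(w_j/W)_j$ is the posterior law of the clean patch. Thus $z$ and $s^2$ are the posterior mean and variance of $z^*$, and $\mathbb E(z-z^*)^2=\mathbb E[s^2]$. ∎

In this model, $k=22$ guarantees a PSNR loss below $0.2$ dB for every database, patch size and noise level.

## IV. Optimal Sampling Patterns

### A. A Lower Bound for Every Patch

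**Theorem 2.** *Every $k$-accurate algorithm satisfies $P_j\ge p_j^*$ on every instance and for every $j$.*

*Proof:* See Appendix B. ∎

*Remark 2.* Give the patches arbitrary nonnegative probing costs. By Theorems 1 and 2, on each instance Algorithm 1 costs at most $1+\varepsilon_k$ times as much as any $k$-accurate algorithm, including one tuned to that instance. The proof of Theorem 2 only ever raises a weight. Hence known lower bounds on the weights, as assumed in [11], would not help.

### B. Progressively Refined Bounds

A patch distance can be accumulated one orthonormal coordinate at a time and abandoned early [15]. Each partial sum bounds the weight. The projection bound of [3] is the first bound in such a sequence.

To model this, give each patch a hidden chain

$$b_j=b_j^0\ge b_j^1\ge\dots\ge b_j^L=w_j\ge0,$$

where any such chain is admissible. Step $\ell$ on patch $j$ is available after step $\ell-1$ and reveals $b_j^\ell$. Step $L$ also reveals $x_j$.

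We modify Algorithm 1 as follows. Phase 1 takes step $\ell$ on patch $j$ when $\Gamma(b_j^{\ell-1},t)$ reaches $E_j$. Step $L$ plays the role of the probe, with $b_j^{L-1}$ in place of $b_j$ in (7). In Phase 2, the key of $j$ is $E_j'$ divided by its current bound. We repeatedly advance the patch with the smallest key, and stop when the smallest key belongs to a fully revealed patch.

**Proposition 2.** *Every $k$-accurate algorithm takes step $\ell$ on patch $j$ with probability at least*

$$\frac{kb_j^{\ell-1}}{kb_j^{\ell-1}+W_{-j}} .$$

*The modified algorithm is $k$-accurate. For all $j$ and $\ell$, it takes that step with at most $1+\varepsilon_k$ times this probability.*

*Proof:* See Appendix C. ∎

### C. The Minimax Pattern

Theorem 2 assumes unbiasedness and a guarantee for values of any size. We now drop both assumptions and adopt the setting of [3]. Put $B=\sum_jb_j$ and fix $0<W_0\le B$. Let $\mathcal C$ be the class of instances with values in $[0,1]$ and $W\ge W_0$. Since $s^2\le1/4$ on $\mathcal C$, the target corresponding to (6) is a mean squared error of $1/(4k)$.

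For $\nu>0$ and $\lambda\ge0$, consider the pattern

$$p_j=\min\left(\frac{b_j}{\nu},\ \frac{b_j}{b_j+\lambda}\right). \tag{9}$$

This is water-filling with the ceiling $1$ replaced by an odds curve. Define

$$m=\nu^2\sum_j\frac{p_j^2}{b_j},\qquad V=\nu^2\sum_jp_j(1-p_j),\qquad C=\sum_jp_j .$$

**Lemma 1.** *There exist $\nu>0$ and $\lambda\ge0$ such that*

$$V=W_0^2/k,\qquad m\le W_0,\qquad\lambda(W_0-m)=0. \tag{10}$$

*Proof:* See Appendix E. ∎

Fix such a pair. Put $\lambda_j=b_j/p_j-b_j$ and $e_j=b_j(1-\lambda/\lambda_j)$, with $e_j=0$ if $\lambda_j=0$. Draw independent indicators $I_j$ with means $p_j$, and set

$$\widehat W=\sum_j\Big(e_j+\frac{I_j}{p_j}(w_j-e_j)\Big),\qquad 
Z=\frac12+\frac1{\widehat W}\sum_j\frac{I_j}{p_j}w_j\Big(x_j-\frac12\Big). \tag{11}$$

We clip $Z$ to $[0,1]$, and take $Z=1/2$ if $\widehat W\le0$. This is MCNLM with a difference estimator, of the kind used in [7], in the denominator.

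**Theorem 3.** *Let $\zeta=1/k+\max_jb_j/W_0$, and assume $\zeta\le1/32$.*

*(a) The estimator (11) makes $C$ probes in expectation. On every instance in $\mathcal C$,*

$$\mathbb E(Z-z)^2\le\frac{1+22\zeta^{1/5}}{4k}.$$

*(b) Let $\varepsilon\ge0$. Any algorithm with $\mathbb E(Z-z)^2\le(1+\varepsilon)/(4k)$ on all of $\mathcal C$ satisfies*

$$\sup_{\mathcal C}\sum_jP_j\ge(1-\varepsilon-30\zeta^{1/3})\,C .$$

*Proof:* See Appendix D. ∎

Thus (9) is asymptotically minimax as $\zeta\to0$. In NLM we have $b_j\le1$, so this only requires $k$ and $W_0$ to grow.

*Remark 3.* Call the bounds *loose* if $\sum_jb_j(1+kb_j/W_0)^{-2}\ge W_0$. Then (10) holds with $\lambda=W_0/k$ and some $\nu\le\lambda$, and so

$$p_j=\frac{kb_j}{kb_j+W_0},\qquad e_j=0 .$$

In this case (11) is the original estimator (2), and only its pattern needs to change. Moreover, $p_j^*\le\frac{k}{k-1}p_j$ on $\mathcal C$. For loose bounds, Algorithm 1 is therefore asymptotically minimax even among biased algorithms, without being told $W_0$.

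## V. Comparison of Sampling Patterns

**Example 1** (Water-filling can lose a factor of two). Let $k$ be a large integer and $W_0=k$. Take $k^2$ patches with $b_j=1$ and $k^2$ patches with $b_j=2/k$. The bounds are loose, $\zeta=2/k$, and $C=k^2/2+O(k)$.

Suppose that pattern (3), with any estimator, has mean squared error at most $(1+o(1))/(4k)$ on $\mathcal C$. Setting the weights of the first group to zero gives an algorithm for the second group alone. Those bounds are also loose, so Theorem 3(b) requires $(2-o(1))k$ probes in that group. Hence $\tau\ge1-o(1)$. Water-filling then makes at least $(1-o(1))k^2=(2-o(1))C$ probes.

This is the largest possible loss. For any bounds, pattern (3) with $\tau=1/\max(\nu,\lambda)$ lies between pattern (9) and twice that pattern. Its sample can be thinned to one drawn from (9).

**Example 2** (Estimating is cheaper than sampling). Put $u=kb_j/W_{-j}$. The ratio of (4) to (5) is at most $(1-e^{-u})(1+u)/u$, and tends to this value as $k\to\infty$ with $u$ fixed. The maximum is about $1.298$, near $u=1.79$.

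So for $n\approx k/1.79$ equal weights with $w_j=b_j$, every exact sampler asymptotically needs about $30\%$ more probes than Algorithm 1. The comparison can be reversed when $k$ or $u$ is small, because (4) is then close to optimal and the overhead $\varepsilon_k$ matters.

## VI. Conclusion

For unbiased estimation of an NLM average, the odds pattern is a lower bound on every coordinate of every sampling pattern, and one algorithm asymptotically attains it on all inputs. When bias is allowed, the minimax pattern interpolates between water-filling and the odds form.

We have not determined the exact optimum at finite $k$, or whether the logarithm in $\varepsilon_k$ is needed. Our results count probes and make no claim about running time. They also do not cover indexes that exploit geometric relations among the reference patches.

## Appendix

### A. Proof of Theorem 1

We use a standard fact about counting processes [16]. Suppose the processes $N_j$ have no common jumps and have bounded predictable intensities $\ell_j$, and let $\phi_j$ be bounded and predictable. Then the processes $M_j(t)=\int_0^t\phi_j\,(dN_j-\ell_j\,du)$ are mutually orthogonal martingales, and $\mathbb E M_j(t)^2=\mathbb E\int_0^t\phi_j^2\ell_j\,du$.

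*Step 1: Unbiasedness.* By (7), every lump is smaller than $r(t-)$, so $r$ stays positive. If Phase 1 ran forever, all patches would be probed, after which $r$ would fall at rate $W$. Hence $T<\infty$, and the final coefficients are nonnegative and sum to one.

In Phase 2, the key of $j$ never exceeds $E_j'/w_j$. Therefore $J$ minimizes $E_j'/w_j$. It is independent of Phase 1, and $\Pr[J=j]=w_j/W$.

Freeze all Phase 1 processes at time $T$. Let $S_j$ be the time at which Phase 1 probes $j$, with $S_j=\infty$ if it does not. Since $E_j$ is memoryless, $N_j(t)=\mathbb I\{S_j\le t\}$ has intensity $\ell_j(t)=h_j(t)\,\mathbb I\{t\le S_j\wedge T\}\le2\kappa b_j$. Almost surely, no two of these processes jump together. By construction,

$$M_j(t):=a_j(t)-w_j(t\wedge T)=\int_0^t\frac{w_j}{h_j}\,(dN_j-\ell_j\,du).$$

Summing over $j$ gives

$$r(t)=1-W(t\wedge T)-\sum_jM_j(t), \tag{12}$$

and so $\mathbb E[T]\le1/W$. Since $w_j/h_j\le1$, we have $\mathbb EM_j(t)^2\le w_j\mathbb E[T]$. The martingales therefore converge in $L^2$, and

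$$\mathbb EM_j(T)^2=w_j^2\,\mathbb E\int_0^{S_j\wedge T}\frac{dt}{h_j(t)}. \tag{13}$$

Put $c_j=x_j-z$. As $\sum_jw_jc_j=0$,

$$Z-z=\sum_jc_jM_j(T)+r(T)\,c_J .$$

It follows that $\mathbb E[Z]=z$ and

$$\operatorname{Var}[Z]\le\sum_jc_j^2\,\mathbb EM_j(T)^2+s^2/\kappa^2. \tag{14}$$

*Step 2: Removing one patch.* Fix $j$. Let the superscript $\circ$ denote the run with the same exponential variables and with $w_j$ replaced by $0$. (If $W_{-j}=0$, then $r^\circ\equiv1$ and $T^\circ=\infty$.) The quantities $r^\circ,H^\circ,\Gamma^\circ,h_j^\circ,T^\circ$ do not depend on $E_j$. Identity (12) holds for this run with $W_{-j}$ in place of $W$.

The two runs agree until $j$ is probed. Hence

$$\{t<S_j\wedge T\}=\{t<T^\circ,\ \Gamma^\circ(b_j,t)<E_j\}. \tag{15}$$

*Step 3: Variance.* Let $g(t)=e^{-b_jH^\circ(t)}$. Insert (15) in (13), average over $E_j$, and bound $h_j^\circ$ below by the first term of (7). This gives

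$$\mathbb EM_j(T)^2=w_j^2\,\mathbb E\int_0^{T^\circ}\frac{g(t)\,dt}{(1+\kappa b_jt)\,h_j^\circ(t)}\le\frac{w_j^2}{\kappa b_j}\,\mathbb E\int_0^{T^\circ}g(t)\,dt .$$

The function $g$ is continuous and bounded, and $dg=-b_jg\,dt/r^\circ$ before $T^\circ$. By the product rule and (12),

$$0\le\mathbb E[r^\circ(t)g(t)]=1-(W_{-j}+b_j)\,\mathbb E\int_0^{t\wedge T^\circ}g(u)\,du .$$

Let $t\to\infty$ and use $w_j\le b_j$. We obtain

$$\mathbb EM_j(T)^2\le\frac{w_j^2}{\kappa b_j(W_{-j}+b_j)}\le\frac{w_j}{\kappa W}.$$

Now (14) yields $\operatorname{Var}[Z]\le s^2(\kappa^{-1}+\kappa^{-2})\le s^2/k$.

*Step 4: Sampling probabilities.* If $W_{-j}=0$, then $p_j^*=1$ and (8) is trivial. Assume $W_{-j}>0$, and define

$$\psi(r)=\int_0^r\frac{du}{\max(u,1/\kappa)} .$$

This function is nonnegative and concave on $[0,1]$. It satisfies $\psi(1)=1+\log\kappa$, and $\psi'(r)=1/r$ for $r\ge1/\kappa$. Applying concavity at each jump,

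$$\psi(1)-\psi(r^\circ(t))\ge\int_0^t\frac{-dr^\circ(u)}{r^\circ(u-)} .$$

By (12), the right side is $W_{-j}H^\circ(t)$ plus a mean-zero martingale, because $1/r^\circ(u-)\le\kappa$ for $u\le T^\circ$. Therefore

$$\mathbb E[H^\circ(T^\circ)]\le\frac{1+\log\kappa}{W_{-j}} .$$

As in Step 1, we also have $\mathbb E[T^\circ]\le1/W_{-j}$.

For $b>0$, put $\beta=b/W_{-j}$ and consider the event

$$F_j(b)=\{E_j>\Gamma^\circ(b,T^\circ)\}\cap\Big\{E_j'/b>\min_{i\ne j}E_i'/w_i\Big\}.$$

Its two parts are independent, and the second has probability $1/(1+\beta)$. By Jensen's inequality, applied to the exponential and then to the logarithm, the first has probability

$$\mathbb E\,e^{-\Gamma^\circ(b,T^\circ)}\ge e^{-\mathbb E\Gamma^\circ(b,T^\circ)}\ge\frac{e^{-(1+\log\kappa)\beta}}{1+\kappa\beta}.$$

Since $1+\kappa\beta\le(1+k\beta)(1+\beta)$ and $1+\beta\le e^\beta$,

$$\Pr[F_j(b)]\ge\frac{e^{-(3+\log\kappa)\beta}}{1+k\beta}\ge1-(1+\varepsilon_k)\frac{k\beta}{1+k\beta}. \tag{16}$$

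On $F_j(b_j)$, Phase 1 does not probe $j$, by Step 2. Neither does Phase 2, because the key of $j$ is never the smallest. This proves (8). ∎

### B. Proof of Theorem 2

Let $F$ be the event that $j$ is not probed. For each choice of the algorithm's random bits, neither the occurrence of $F$ nor the output on $F$ depends on $(w_j,x_j)$. As in [11], we may thus raise $w_j$ to $b_j$ without changing $P_j$. We also let $x_j\to\infty$.

With $q=b_j/(b_j+W_{-j})$, these instances satisfy

$$z=qx_j+O(1),\qquad s^2=q(1-q)x_j^2+O(x_j).$$

Assume $P_j<1$, as otherwise there is nothing to prove. The number $z_0=\mathbb E[Z\mid F]$ is finite and does not depend on $x_j$. Unbiasedness excludes $P_j=0$, and it gives

$$P_j\big(\mathbb E[Z\mid F^c]-z\big)=(1-P_j)(z-z_0).$$

The variance of $Z$ is at least that of its conditional mean given the indicator of $F$. Hence

$$\frac{s^2}{k}\ge\operatorname{Var}[Z]\ge\frac{1-P_j}{P_j}\,(z-z_0)^2 .$$

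Divide by $x_j^2$ and pass to the limit. We get

$$\frac{1-P_j}{P_j}\le\frac{1-q}{kq}=\frac{W_{-j}}{kb_j},$$

which is the claim. ∎

### C. Proof of Proposition 2

Put $b=b_j^{\ell-1}$. If $b=0$, the lower bound is zero and the modified algorithm never takes the step. Assume $b>0$.

For the lower bound, let $F$ be the event that step $\ell$ on $j$ is not taken. Neither $F$ nor the output on $F$ depends on $b_j^\ell,\dots,b_j^L$ or on $x_j$. Set all these bounds equal to $b$ and repeat Appendix B.

For the upper bound, note that $\Gamma$ increases in its first argument, so the steps on each patch occur in order. The modified algorithm has the same output as Algorithm 1 run with the bounds $b_j^{L-1}$, after deleting the patches for which this bound is zero. It is therefore $k$-accurate.

On $F_j(b)$ we have $E_j>\Gamma^\circ(b,T^\circ)\ge\Gamma^\circ(b_j^{L-1},T^\circ)$. So the mass evolves in Phase 1 as in the run without $j$, and step $\ell$ is not taken there. Phase 2 could take the step only if $E_j'/b$ were the smallest key, which $F_j(b)$ excludes. Now apply (16). ∎

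### D. Proof of Theorem 3

Define

$$v_j=\frac{b_j}{p_j}=\max(\nu,b_j+\lambda),\qquad\theta_j=\frac{\nu^2}{v_j^2}\le1,\qquad\gamma=\max(\nu,\lambda).$$

Then $\lambda\le\lambda_j=v_j-b_j\le\gamma$. We also have

$$m=\sum_j\theta_jb_j,\qquad V=\sum_j\theta_jb_j\lambda_j\le\nu^2C .$$

If $\lambda_j>\lambda$, then $\theta_j=1$. So (10) gives

$$\lambda W_0+\sum_jb_j(\lambda_j-\lambda)=V=W_0^2/k . \tag{17}$$

In particular, $\lambda\le W_0/k$. We claim that

$$v_j\le\zeta W_0\qquad\text{and}\qquad\gamma^2\le\zeta\nu^2C. \tag{18}$$

Clearly $b_j+\lambda\le\zeta W_0$. If $\nu>\max_jb_j$, then $m=W_0$, because either $\lambda>0$ or $m=B$. In that case $V\ge(\nu-\max_jb_j)W_0$, and so $\nu\le\zeta W_0$. This proves the first inequality.

It implies $C\ge B/(\zeta W_0)\ge1/\zeta$, so $\nu^2\le\zeta\nu^2C$. Also $\lambda^2\le V/k\le\zeta\nu^2C$. This proves the second.

*Proof of (a).* Put $d=z-1/2$ and $c_j=x_j-z$. When $\widehat W>0$, the error before clipping is $U/\widehat W$, where

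$$U=\sum_j\Big(\frac{I_j}{p_j}-1\Big)(w_jc_j+de_j).$$

Terms with $\lambda_j=0$ vanish, since then $p_j=1$. For any other term, write $a=\lambda/\lambda_j$ and $t=w_j/b_j$, both in $[0,1]$. Then

$$\frac{w_jc_j+de_j}{b_j}=a\,(tc_j)+(1-a)(tc_j+d).$$

Here $tc_j+d=tx_j+(1-t)z-\tfrac12$ lies in $[-\tfrac12,\tfrac12]$. The variance of $I_j/p_j$ is $\lambda_j/b_j$. By convexity of the square, the bound $s^2\le1/4$ and (17),

$$\mathbb E[U^2]\le\sum_j\Big(\lambda w_jc_j^2+\frac{b_j(\lambda_j-\lambda)}4\Big)\le\frac{V+\lambda(W-W_0)}4\le\frac{W^2}{4k}.$$

Similarly, $(w_j-e_j)/b_j=at+(1-a)(t-1)$ gives $\operatorname{Var}[\widehat W]\le W^2/k$.

The difference $\widehat W-W$ is a sum of independent centered terms, the $j$th of which is bounded by $v_j\le\zeta W$. Hence

$$\mathbb E(\widehat W-W)^4\le\frac{3W^4}{k^2}+\frac{\zeta^2W^4}{k}\le\frac{4\zeta W^4}{k}.$$

With $\eta=\zeta^{1/5}\le1/2$, Markov's inequality gives $\Pr[\widehat W<(1-\eta)W]\le4\eta/k$. Clipping does not increase the error, and $|Z-z|\le1$. Therefore

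$$\mathbb E(Z-z)^2\le\frac1{4k(1-\eta)^2}+\frac{4\eta}{k}\le\frac{1+22\eta}{4k}.$$

*Proof of (b).* We may assume $\varepsilon\le1$. Let $N$ be the supremum in the statement, and put $\delta=\zeta^{1/3}<1/3$. Rescale the values to $[-1,1]$, so that the mean squared error on $\mathcal C$ is at most $(1+\varepsilon)/k$. Extend the algorithm arbitrarily to instances outside $\mathcal C$.

*Step 1: A random instance.* Draw $\mu$ from the density $f(\mu)=\delta^{-1}\cos^2(\pi\mu/(2\delta))$ on $[-\delta,\delta]$. Its Fisher information is $\pi^2/\delta^2\le10/\delta^2$. Independently, draw independent indicators $A_j$ with means $\theta_j$. Put $\alpha_j=\lambda_j/\gamma\in[0,1]$.

- If $A_j=1$, set $w_j=b_j$ and let $x_j=\pm1$ have mean $\alpha_j\mu$. These signs are independent given $\mu$ and $A$.
- If $A_j=0$, set $w_j=\rho b_j$ and $x_j=0$.

We choose the constant $\rho$ and an event $G$ as follows. If $B\le(1+2\delta)W_0$, take $\rho=1$ and let $G$ be the sure event. Otherwise, since $m\le W_0$, we can choose $\rho\in(0,1)$ with $\mathbb E[W]=(1+2\delta)W_0$. We then let $G=\{W\ge(1+\delta)W_0\}$.

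In both cases $\operatorname{Var}[W]\le\sum_j\theta_jb_j^2\le\delta^3W_0^2$. It follows that

$$\Pr[G]\ge1-\delta,\qquad\mathbb E[W^2]\le(1+6\delta)W_0^2 .$$

Put $D=W(z-Z)$. On $G$ the instance belongs to $\mathcal C$, so

$$\mathbb E[\mathbb I_GD^2]\le(1+\varepsilon)(1+6\delta)V. \tag{19}$$

*Step 2: The error given the weights.* We adapt the proof of the van Trees inequality [17]. Condition on $A$ and on the algorithm's random bits, so that $W$ is fixed. Let $I_j$ now indicate that the algorithm probes $j$.

Given $\mu$ and the transcript of probes, the unprobed signs are still independent, with means $\alpha_j\mu$. The conditional variance of $D$ is thus at least

$$(1-\delta^2)\sum_jA_j(1-I_j)b_j^2 .$$

The conditional mean $\bar D$ is affine in $\mu$, with slope $\sum_jA_j(1-I_j)\alpha_jb_j$.

The joint density of $\mu$ and a possible transcript is $f(\mu)\prod_{j:A_jI_j=1}(1+\alpha_j\mu x_j)/2$. Its logarithmic derivative in $\mu$ is

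$$R=\frac{f'(\mu)}{f(\mu)}+\sum_jA_jI_j\,\frac{\alpha_j(x_j-\alpha_j\mu)}{1-\alpha_j^2\mu^2}.$$

Given $\mu$, the terms of the sum, taken in probing order, are martingale differences. Hence

$$\mathbb E[R^2]\le\frac{10}{\delta^2}+\frac1{1-\delta^2}\sum_jA_j\alpha_j^2\,\mathbb E[I_j].$$

There are finitely many transcripts, and $f(\pm\delta)=0$. Integration by parts in $\mu$ therefore gives

$$\mathbb E[\bar DR]=-\sum_jA_j\alpha_jb_j\,\mathbb E[1-I_j].$$

Apply $\bar D^2\ge-2t\bar DR-t^2R^2$ with $t=(1-\delta^2)\gamma$, and add the conditional variance. We obtain

$$\mathbb E[D^2]\ge(1-\delta^2)\sum_jA_j\,\mathbb E\big[(1-I_j)(b_j^2+2b_j\lambda_j)-I_j\lambda_j^2\big]-\frac{10\gamma^2}{\delta^2}. \tag{20}$$

The expression in brackets equals $v_j^2(2p_j-p_j^2-I_j)$.

*Step 3: Averaging over the weights.* The event $G$ is increasing in each $A_j$, so

$$\mathbb E[\mathbb I_GA_j]\ge(1-\delta)\theta_j .$$

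Let $G_j$ be the event that the total weight is at least $W_0$ after $A_j$ is reset to zero. Since $b_j\le\delta W_0$, we have $G\subseteq G_j\subseteq\{W\ge W_0\}$. Both $G_j$ and $I_j$ are determined by the other patches and the random bits, so they are jointly independent of $A_j$. Therefore

$$\sum_j\frac{\mathbb E[\mathbb I_GA_jI_j]}{\theta_j}\le\sum_j\mathbb E[\mathbb I_{G_j}I_j]\le\mathbb E\Big[\mathbb I\{W\ge W_0\}\sum_jI_j\Big]\le N .$$

Multiply (20) by $\mathbb I_G$ and average. Use $\theta_jv_j^2=\nu^2$, the identity $\nu^2\sum_j(2p_j-p_j^2)=\nu^2C+V$, and (18). The result is

$$\mathbb E[\mathbb I_GD^2]\ge(1-\delta^2)\big[(1-\delta)(\nu^2C+V)-\nu^2N\big]-10\delta\nu^2C .$$

Compare this with (19). For $\delta<1/3$ and $\varepsilon\le1$ we have

$$\frac{(1+\varepsilon)(1+6\delta)}{1-\delta^2}\le1+\varepsilon+16\delta,\qquad\frac{10}{1-\delta^2}\le12 .$$

Since $V\le\nu^2C$, it follows that

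$$\nu^2N\ge(1-13\delta)\nu^2C-(\varepsilon+17\delta)V\ge(1-\varepsilon-30\delta)\nu^2C .$$

This proves (b). ∎

### E. Proof of Lemma 1

The function

$$m(\nu,\lambda)=\sum_j\frac{\nu^2b_j}{\max(\nu,b_j+\lambda)^2}$$

is continuous. In $\lambda$, it is nonincreasing, tends to zero, and is strictly decreasing wherever $m<B$.

Let $\lambda(\nu)$ be the least $\lambda\ge0$ with $m\le W_0$. This choice satisfies the last two conditions in (10). If $W_0=B$, it is identically zero. If $W_0<B$, it is continuous in $\nu$ by the strict monotonicity. So $V$ is continuous along this curve.

As $\nu\to0$, we have $V\le n\nu^2/4\to0$. For $\nu\ge\max_jb_j$, we have $m(\nu,0)=B$, and so $m=W_0$ on the curve. Then

$$V=\sum_j\frac{\nu^2p_j^2}{b_j}\Big(\frac{b_j}{p_j}-b_j\Big)\ge\big(\nu-\max_jb_j\big)W_0,$$

which tends to infinity with $\nu$. By the intermediate value theorem, $V=W_0^2/k$ for some $\nu$. ∎
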